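# Minimax Regret of Edge Resource Rental with Exploration by Minimum Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge resource rental problem of Chen and Xu, a service provider divides a budget among edge sites, and even the smallest contract reveals a site's demand. We determine what this feedback is worth. Suppose that resource is sold in unit-price blocks, site $n$ has $v_n\le B$ blocks, and the per-slot budget $B$ is at most half of the total capacity $V$. Suppose also that demand tail probabilities are $\alpha$-Hölder in a $D$-dimensional context, contexts are independent across slots with densities bounded below, and bounded delay parameters may change in every slot. For every such network and every horizon $T$, the minimax regret is within a constant factor of $BT\min\{1,\epsilon\}$, where
$$T\epsilon^{2+D/\alpha}=\ln\frac VB+\frac1{B\epsilon}\sum_n\ln(1+v_n\epsilon).$$
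The regret exponent $\frac{2\alpha+D}{3\alpha+D}$ of Chen and Xu is not optimal for a fixed network as $T\to\infty$. For a network of at least $B$ identical sites, however, it is the true exponent over a range of horizons that grows polynomially with site capacity. If minimum contracts may differ between sites, approximating the minimax regret within a small fixed power of the number of sites is NP-hard.

## I. Introduction

An Application Service Provider (ASP) that uses a shared edge platform must decide where to rent computation resource and how much to rent. Demand at each site depends on an observable context and has to be learned. Chen and Xu [1] model this as a contextual combinatorial multi-armed bandit (CC-MAB). For $N$ sites, they give their algorithm COERR a regret bound of order
$$\frac{NB\lambda^{\max}d^{\max}}{w^{\min}}\;T^{\frac{2\alpha+D}{3\alpha+D}}\log T .$$
Here $w^{\min}$ is the price of the cheapest contract, and $\lambda^{\max}d^{\max}$ bounds the utility of one site.

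One feature separates this problem from an ordinary semi-bandit. The utility at stake grows with the size of a contract, while the information obtained does not. COERR uses this by exploring with minimum contracts, which we call *probes*.

The feature raises three questions. First, the bound above worsens as probes become cheaper, although the experiments of [1] favor small minimum contracts. What is the correct dependence? Second, the usual nonparametric exponent is $\frac{\alpha+D}{2\alpha+D}$. Is the larger exponent only an artifact of forced exploration? Third, how should exploration be divided among sites of different sizes?

We answer these questions for linear prices and capacities, the tariff used in the experiments of [1]. We assume that the budget covers at most half of the network, that demand tail probabilities are Hölder, and that contexts are independent across slots with densities bounded below. Our contributions are as follows.

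1) We characterize the minimax regret up to a constant factor for every capacity profile, budget and horizon in this model (Theorem 1). To reach accuracy $\epsilon$, it is order-optimal to probe site $n$ a number of times proportional to $\ln(1+v_n\epsilon)$.

2) For $N\ge B$ identical sites, the exponent of [1] is optimal from the start of learning until the regret per block falls to the ratio of the smallest contract to the largest (Corollary 1). If the budget buys a whole number of sites, the lower bound persists up to a logarithm with constant delays, and also against the mean-demand Oracle of [1] (Theorem 2).

3) With site-dependent minimum contracts, no efficiently computable formula approximates the minimax regret within a small fixed power of $N$, unless P = NP (Theorem 3).

Section II discusses related work and Section III gives the model. Section IV contains the algorithm and the matching bounds. Section V treats unequal minimum contracts, and Section VI concludes. The longer proofs are in the appendices.

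## II. Related Work

For a fixed number of arms with Hölder rewards, the optimal exponent $\frac{\alpha+D}{2\alpha+D}$ is classical [2], [3]. Nika, Elahi and Tekin [4] obtain essentially this exponent for Lipschitz CC-MAB. Qin and Zhang [5] give bounds that are tight up to logarithms for contextual semi-bandits with general function classes. Lowering the exponent of [1] for a fixed network is therefore not our contribution. These bounds are expressed through numbers of arms, and they do not account for cheap contracts that reveal the value of expensive ones.

Probes resemble the paid observations of Seldin et al. [6], who obtain regret $O((cN\ln N)^{1/3}T^{2/3}+\sqrt{T\ln N})$ at observation cost $c$. Baudry, Boyer and Rebeschini [7] study a linear contextual version. The tradeoff in [6] is the closest precedent for our intermediate regime. In our problem, probes compete with service for one hard budget, service also produces observations, and the stakes differ across sites.

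Chen and Li [8] interpolate between bandit and full feedback by letting noise scale with a divisible allocation. Their worst-case regret stays of order $\sqrt T$, up to logarithms. Bachoc et al. [9] study budget allocation with censored feedback. To our knowledge, the dependence on $\sum_n\ln(1+v_n\epsilon)$ and the hardness result are new.

Several tools are borrowed. The context partition and exploration by minimum contracts follow [1]. The logarithm-free optimism is modeled on MOSS [10], and estimating whole distributions in a semi-bandit follows [11]. The lower bounds use bump functions as in [2] and the change-of-measure inequality of [12].

## III. System Model

### A. Network Structure and Resource Rental

Resource is sold in blocks. A block costs one unit and serves one unit of demand. Site $n\in\{1,\dots,N\}$ offers the menu $F_n=\{0,1,\dots,v_n\}$. In slot $t\le T$, the ASP chooses $f_n^t\in F_n$ with $\sum_nf_n^t\le B$. The capacities and the budget are integers satisfying
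$$1\le v_n\le B,\qquad V:=\sum_nv_n\ge2B .$$

### B. Service Delay and Utility

As in [1], utility is served demand times delay reduction, and processing delay is inversely proportional to the resource rented. Thus $u_n^t(0;\lambda)=0$ and, for $f\ge1$,
$$u_n^t(f;\lambda)=\min\{\lambda,f\}\,\Delta_n^t(f),\qquad \Delta_n^t(f)=a_n^t-c_n^t/f .$$
The delay parameters are normalized to $a_n^t,c_n^t\in[0,1]$. Hence $|\Delta_n^t|\le1$, and adding or removing one block changes the utility by at most $2$.

### C. Problem Formulation

At the start of slot $t$, the ASP sees the contexts $x^t=(x_1^t,\dots,x_N^t)$, with $x_n^t\in[0,1]^D$, and the current delay parameters. The delay parameters are arbitrary measurable functions of $(t,x^t)$, which the ASP does not know in advance. After deciding, the ASP observes the demand $\lambda_n^t\ge0$ at exactly those sites with $f_n^t\ge1$.

The pairs $(x^t,\lambda^t)$ are independent across slots, and $\Pr(\lambda_n^t>z\mid x^t)=G_n(z\mid x_n^t)$ for unknown functions $G_n$. Within a slot, the sites may be dependent. Fix $\alpha,\kappa\in(0,1]$ and $L>0$.

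**Assumption 1 (Hölder condition).** For all $n,z,x,x'$, $\;|G_n(z\mid x)-G_n(z\mid x')|\le L\|x-x'\|^\alpha$.

**Assumption 2 (Coverage).** Each $x_n^t$ has density at least $\kappa$ on $[0,1]^D$.

Both assumptions are stronger than those of [1], which requires only smooth means and allows arbitrary contexts. We use the first because served demand is nonlinear in $\lambda$. The second allows a context to be probed before it matters.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha,D,L,\kappa$. We write $d=2+D/\alpha$, so that
$$1-\frac1d=\frac{\alpha+D}{2\alpha+D},\qquad 1-\frac1{d+1}=\frac{2\alpha+D}{3\alpha+D}.$$

## IV. Minimax Regret of Edge Resource Rental

### A. Oracle Solution and Regret

Given the contexts, the expected utility of a decision $f$ is
$$U^t(f)=\sum_{n:f_n\ge1}\Delta_n^t(f_n)\int_0^{f_n}G_n(z\mid x_n^t)\,dz. \tag{1}$$
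The Oracle chooses a feasible maximizer $f^{*,t}$, and the regret is $R(T)=\sum_t[U^t(f^{*,t})-U^t(f^t)]$. The minimax regret $R^*$ is the infimum over policies of the supremum of $\mathbb E R(T)$ over the environments of Section III. The network and the horizon are fixed and known.

The Oracle of [1] instead substitutes mean demand into the utility. The two Oracles agree whenever utility is linear in demand.

### B. Probe-and-Rent Algorithm

The algorithm takes an accuracy $\epsilon\in(0,1]$ and integer probe quotas $K_n\ge0$. Let $h$ be the smallest even integer with $h\ge\epsilon^{-1/\alpha}$, so $h\le2\epsilon^{-1/\alpha}$. Partition $[0,1]^D$ into $h^D$ equal hypercubes. Put $q=\kappa h^{-D}$ and define the bonus
$$b(0)=1,\qquad b(s)=\min\{1,\epsilon^{-1/2}s^{-3/4}\}\quad(s>0).$$

**Algorithm 1.** In each slot $t$:

1. Let $s_n^t$ count the earlier slots in which site $n$ was rented with its context in the current hypercube. Let $\hat u_n^t(f)$ be the average of $u_n^t(f;\lambda)$ over the demands seen in those slots, or $0$ if there are none.
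2. Call site $n$ *unfinished* if it belongs to fewer than $K_n$ of the sets $\mathcal S^1,\dots,\mathcal S^{t-1}$. Let $\mathcal S^t$ consist of the first $B$ unfinished sites, or all of them if there are fewer.
3. Among feasible decisions with $f_n\ge1$ for all $n\in\mathcal S^t$, choose one maximizing $\sum_n[\hat u_n^t(f_n)+f_nb(s_n^t)]$.

The probe schedule $(\mathcal S^t)$ is deterministic.

### C. Performance Analysis

Define the decreasing function
$$\Phi(\epsilon)=\ln\frac VB+\frac1{B\epsilon}\sum_n\ln(1+v_n\epsilon).$$
The equation $T\epsilon^d=\Phi(\epsilon)$ has one positive root. Let $\epsilon_*$ be the smaller of this root and $1$.

**Lemma 1 (Upper bound).** If $T\epsilon^d\ge\ln(V/B)$, then Algorithm 1 with any quotas satisfies
$$\mathbb E R(T)\lesssim BT\epsilon+\sum_nK_n+\epsilon^{1-d}\sum_{n:K_n<T}v_ne^{-qK_n\epsilon^2/2}.$$

*Proof.* See Appendix A. ∎

The second term pays for the probes. The third pays for estimation errors that survive probing and must be corrected under large contracts.

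**Lemma 2 (Lower bound).** Every policy has $\mathbb E R(T)\gtrsim BT\epsilon_*$ in some environment with independent uniform contexts, conditionally independent demands, $c_n^t=0$ and $a_n^t\in\{0,1\}$.

*Proof.* See Appendix B. ∎

In this construction, a site is useful only during one time window. Half of its hypercubes have high demand, but only a fraction $\rho$ of those become useful in the window. All of its low-demand hypercubes do. Renting the site therefore pays only after high demand has been verified with error probability about $\rho$. Before the window, the ASP cannot tell which high-demand hypercubes will need this verification. Taking $\rho$ of order $1/(1+v_n\epsilon)$ produces the logarithms in $\Phi$.

**Theorem 1 (Minimax regret).** For every network of Section III and every $T\ge1$, under Assumptions 1 and 2,
$$R^*\asymp BT\epsilon_* .$$

*Proof.* The lower bound is Lemma 2. If $\epsilon_*=1$, renting nothing has regret at most $BT$. Otherwise apply Lemma 1 with $\epsilon=\epsilon_*$ and
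$$K_n=\lceil2q^{-1}\epsilon^{-2}\ln(1+v_n\epsilon)\rceil .$$
The quantity being rounded exceeds $1$, so $K_n\lesssim\epsilon^{-d}\ln(1+v_n\epsilon)$. Also
$$\epsilon^{1-d}v_ne^{-qK_n\epsilon^2/2}\le\epsilon^{-d}\frac{v_n\epsilon}{1+v_n\epsilon}\le\epsilon^{-d}\ln(1+v_n\epsilon).$$
Finally, $\epsilon^{-d}\sum_n\ln(1+v_n\epsilon)\le B\epsilon^{1-d}\Phi(\epsilon)=BT\epsilon$. ∎

Splitting each block into $r$ smaller blocks multiplies $B$ and every $v_n$ by $r$, which lowers $\Phi$. Cheaper minimum contracts therefore never increase $\epsilon_*$. Also, $\Phi\le2V/B$, so $R^*\lesssim BT(V/(BT))^{1/d}$. For a fixed network this last bound is tight as $T\to\infty$.

### D. Example: Identical Sites

**Corollary 1.** In Theorem 1, let $v_n=v$ for all $n$, and let $B\le N$. Write $\tau=BT/N$ for the total budget per site. Then
$$R^*\asymp N\cdot\begin{cases}\tau,&\tau\le\ln(1+v),\\[3pt] \tau^{\frac{2\alpha+D}{3\alpha+D}}\,\big[\ln(1+v^{d+1}/\tau)\big]^{\frac{\alpha}{3\alpha+D}},&\ln(1+v)\le\tau\le v^{d+1},\\[3pt] v^{\frac\alpha{2\alpha+D}}\,\tau^{\frac{\alpha+D}{2\alpha+D}},&\tau\ge v^{d+1}.\end{cases}$$

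*Proof.* For $\epsilon\le1$, the second term of $\Phi$ is at least $\frac NB\ln(1+v)\ge\frac12\ln(Nv/B)$. Multiplying the decreasing side of the equation by a constant changes its root by at most a constant factor. Hence $\epsilon_*\asymp\min\{1,y/v\}$, where
$$y^{d+1}=w\ln(1+y),\qquad w=v^{d+1}/\tau .$$
We have $y\ge v$ exactly when $\tau\le\ln(1+v)$. Substitution shows that $y\asymp(w\ln(1+w))^{1/(d+1)}$ for $w\ge1$, and $y\asymp w^{1/d}$ for $w\le1$. ∎

The middle regime has the exponent of [1], and it ends when $\epsilon_*\asymp1/v$. For example, if $N=B=v=T\ge2$, then
$$R^*\asymp B\,T^{\frac{2\alpha+D}{3\alpha+D}}(\ln T)^{\frac\alpha{3\alpha+D}} .$$

Probes can also give a polynomial improvement over renting whole sites. Let $v=B$ and $T\ge N$. Whole-site rental is a rescaling of the case $v=B=1$, so its minimax regret has order $BT(N/T)^{1/d}$. With $B\ge NT$ blocks per site, Theorem 1 gives $BT(\ln N/T)^{1/d}$.

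Lemma 2 uses changing delays. The next theorem shows that the polynomial part of Corollary 1 does not depend on them.

**Theorem 2 (Constant delays).** Let $v\ge2$, $B=kv$ for an integer $k\ge1$, and $N\ge2k$. Give every site the same menu $F$, where $\{0,v\}\subseteq F\subseteq\{0,\dots,v\}$, and let $\Delta_n^t(f)=1-1/f$. For every policy there is an environment satisfying Assumption 1, with independent uniform contexts and demands in $\{0,v\}$, in which
$$\mathbb E R(T)\gtrsim BT\min\Big\{1,\Big(\frac N{BT}\Big)^{\frac\alpha{3\alpha+D}},\Big(\frac{Nv}{BT}\Big)^{\frac\alpha{2\alpha+D}}\Big\}.$$

*Proof.* See Appendix C. ∎

For $F=\{0,1,v\}$, a probe has zero utility and a full contract has utility $(1-1/v)\lambda$. Utility is then linear in demand, and the mean demands are Hölder with constant $vL$. So this lower bound also holds in the model of [1], against its own Oracle.

### E. Complexity

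Algorithm 1 stores a counter and $v_n$ running averages for each hypercube at site $n$, or $O(Vh^D)$ numbers in total. Step 3 is a multiple-choice knapsack problem, which dynamic programming solves in $O(BV)$ operations.

## V. Extension: Unequal Minimum Contracts

The model of [1] also allows menus $F_n=\{0\}\cup\{f_n^{\min},\dots,v_n\}$. If an optimal decision uses up the whole budget with indivisible contracts, a single probe displaces an entire contract. If some budget is always left over, probes may be almost free. The minimax regret thus depends on subset sums.

**Theorem 3.** Fix $\alpha,D,L,\kappa$ and $0<\sigma<\frac{\alpha^2}{(2\alpha+D)(3\alpha+D)}$. Consider the model of Section III with the menus above, where $B$ and the menu endpoints are given in binary. It is NP-hard to compute a number $\hat R$ with $R^*\le\hat R\le N^\sigma R^*$, even when $T\le N$.

*Proof.* See Appendix D. ∎

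The policies in the definition of $R^*$ have unlimited computation. The gap in this reduction is therefore a gap in statistical difficulty.

## VI. Conclusion

Under smooth demand laws and context coverage, one equation gives the minimax regret of block-priced edge rental up to a constant factor. It includes the semi-bandit rate, a rate logarithmic in the number of sites, and an intermediate regime with the exponent of [1]. Unless P = NP, no efficiently computable characterization extends to arbitrary minimum contracts. We have not determined the rate for budgets above $V/2$, or the exact logarithmic factors when delays are constant.

## Appendix A: Proof of Lemma 1

For an i.i.d. uniform sequence, let $\xi(s)$ be the supremum distance between the empirical distribution function of its first $s$ terms and the true one. Set $\xi(0)=1$. The DKW inequality [13] states that $\Pr(\xi(s)>z)\le2e^{-2sz^2}$. Integrating gives
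$$\mathbb E(\xi(s)-z)^+\le2s^{-1/2}e^{-2sz^2}\qquad(s\ge1,\ z\ge0). \tag{2}$$

**Lemma 3.** For every integer $j\ge0$,
$$\mathbb E\sup_{s\ge0}(\xi(s)-b(s))^+\lesssim\epsilon,\qquad \sum_{s\ge j}\mathbb E(\xi(s)+b(s)-2\epsilon)^+\lesssim\epsilon^{-1}e^{-j\epsilon^2}.$$

*Proof.* The process $s\xi(s)$ is a supremum of absolute values of martingales, so it is a submartingale. For $m$ a power of two, let $M_m=\max_{m\le s<2m}\xi(s)$. Doob's inequality and DKW give $\mathbb E M_m^4\lesssim m^{-2}$.

The ranges with $m\ge\epsilon^{-2}$ contribute at most $\sum_m\mathbb E M_m\lesssim\epsilon$ to the first expectation. For $m<\epsilon^{-2}$, put $\beta_m=\epsilon^{-1/2}(2m)^{-3/4}$. Since $\xi\le1$, this range contributes at most
$$\mathbb E(M_m-\beta_m)^+\le\beta_m^{-3}\,\mathbb E M_m^4\lesssim\epsilon^{3/2}m^{1/4}.$$
These terms also sum to $O(\epsilon)$.

For the second claim, (2) gives
$$\sum_{s\ge j}\mathbb E(\xi(s)-\epsilon)^+\le e^{-j\epsilon^2}\Big(1+\sum_{s\ge1}2s^{-1/2}e^{-s\epsilon^2}\Big)\lesssim\epsilon^{-1}e^{-j\epsilon^2}.$$
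The terms $(b(s)-\epsilon)^+$ sum to at most $5/\epsilon$ and vanish for $s\ge\epsilon^{-2}$, so their tail sums obey the same bound. ∎

**Estimation error.** On an extended probability space, the randomized quantile transform gives uniform variables $Z_n^t$ such that $\lambda_n^t>z$ exactly when $Z_n^t<G_n(z\mid x_n^t)$. Each $Z_n^t$ is independent of all contexts and of the earlier slots.

For each site $n$ and hypercube $p$, list the $Z_n^t$ from the slots in which $n$ is rented with context in $p$. Continue the list with fresh uniform variables. A decision is made before the current demands are drawn. Hence, conditionally on all contexts, each list is i.i.d. uniform. We need no independence between lists.

Let $\xi_{n,p}(s)$ be the corresponding distance. For the current hypercube $p$, write $\xi_n^t=\xi_{n,p}(s_n^t)$ and $b_n^t=b(s_n^t)$. By Assumption 1, the empirical tail function is uniformly within $\xi_n^t+\omega$ of $G_n(\cdot\mid x_n^t)$, where $\omega=LD^{\alpha/2}\epsilon$. By (1), the error of $\hat u_n^t(f)$ is at most $f(\xi_n^t+\omega)$.

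**Regret decomposition.** Modify $f^{*,t}$ by adding one block at each unrented site of $\mathcal S^t$. Then restore the budget by removing at most $|\mathcal S^t|$ blocks, keeping one at every site of $\mathcal S^t$. Call the result $f^{\circ,t}$. It depends only on $(t,x^t)$, is admissible in Step 3, and loses at most $4|\mathcal S^t|$ in utility. Optimality in Step 3 gives
$$U^t(f^{*,t})-U^t(f^t)\le4|\mathcal S^t|+2B\omega+\sum_nf_n^{\circ,t}(\xi_n^t-b_n^t)+\sum_nf_n^t(\xi_n^t+b_n^t). \tag{3}$$
The construction of $f^{\circ,t}$ is the only step that uses the form of the menus.

Condition on the contexts and apply the first part of Lemma 3. The first sum in (3) then has expectation $O(B\epsilon)$. Also $\sum_t|\mathcal S^t|\le\sum_nK_n$. It remains to bound the last sum, which we split into three parts.

**Slots filled by probes.** The slots with $|\mathcal S^t|=B$ form an initial segment $1,\dots,t_0$, possibly empty. Each contributes at most $2B=2|\mathcal S^t|$.

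**Unfinished sites after $t_0$.** Let $t=t_0+1+j$ and $n\in\mathcal S^t$. So far, site $n$ has been rented in exactly its scheduled slots, and there are at least $j$ of them. Thus $s_n^t$ is a function of the contexts. Given $x^t$, it stochastically dominates a binomial variable with parameters $j$ and $q$.

Put $\ell=\ln(V/B)\ge\ln2$. The slot with $j=0$ contributes at most $2B\lesssim BT\epsilon$, because $T\epsilon\ge T\epsilon^d\ge\ell$. For $j\ge1$, put
$$y=jq\ge\kappa2^{-D}(j/T)\epsilon^{-2}\ell,\qquad\eta_j=A_0\epsilon(T/j)^{3/4}.$$
A sufficiently large constant $A_0$ ensures $b(y/2)\le\eta_j$ and $y\eta_j^2\ge16\ell$. Chernoff's bound gives $\Pr(s_n^t<y/2)\le e^{-y/8}$. If $\eta_j<1$, then (2) yields
$$\mathbb E(\xi_n^t+b_n^t-2\eta_j)^+\le2e^{-y/8}+2(y/2)^{-1/2}e^{-y\eta_j^2}\lesssim y^{-1/2}e^{-y\eta_j^2/16}\le\eta_j\frac BV .$$
If $\eta_j\ge1$, the left side is zero. Since $\sum_nf_n^t\le B$ and $f_n^t\le v_n$, the unfinished sites contribute $O(B\eta_j)$ in slot $t$. Their total contribution is $O(BT\epsilon)$, since $\sum_{j\le T}\eta_j\le4A_0T\epsilon$.

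**Finished sites after $t_0$.** Such a site has $K_n<T$. Let $j_{n,p}$ count its $K_n$ scheduled slots with context in $p$. Every later rental in $p$ increases the counter, so each counter value occurs in at most one rental. The total contribution is therefore at most
$$2BT\epsilon+\sum_{n,p}v_n\sum_{s\ge j_{n,p}}(\xi_{n,p}(s)+b(s)-2\epsilon)^+,$$
where $n$ ranges over the sites that finish before slot $T$.

The count $j_{n,p}$ depends only on the contexts, and
$$\mathbb E e^{-j_{n,p}\epsilon^2}\le\big(1-q(1-e^{-\epsilon^2})\big)^{K_n}\le e^{-qK_n\epsilon^2/2}.$$
The second part of Lemma 3, together with $h^D/\epsilon\lesssim\epsilon^{1-d}$, completes the proof. ∎

## Appendix B: Proof of Lemma 2

### Common construction

All three lower bounds use the following demand laws. Given $\epsilon\in(0,1]$, take the partition of Section IV-B. For $x\in p$, let $\psi(x)=2h\operatorname{dist}(x,\partial p)\in[0,1]$. Its mean on each hypercube is $\bar\psi=1/(D+1)$. Put
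$$\gamma=\min\{L/4,1/24\},\qquad\delta=\gamma\epsilon .$$

A *test site* has signs $\theta_{n,p}\in\{-1,+1\}$. At context $x\in p$, its demand is $v_n$ with probability $\frac12+\theta_{n,p}\delta\psi(x)$, and $0$ otherwise. A *reserve site* has demand $v_n$ or $0$ with equal probabilities. Demands are conditionally independent.

The signed bump function is $2h$-Lipschitz and bounded by $1$. Thus the demand probabilities have Hölder constant at most $2\delta h^\alpha\le4\gamma\le L$, and Assumption 1 holds.

We average over random environments, so we may take the policy to be deterministic. We use two facts.

- **Information.** One observation in $(n,p)$ contributes at most $16\delta^2\psi(x)^2$ to the KL divergence between the two signs, in either direction. These contributions add by the chain rule.
- **Change of measure.** Let $\Xi$ be a $[0,1]$-valued function of the history, with means $A$ and $A'$ under laws $P$ and $P'$. Then the Bernoulli divergence satisfies $\mathrm{kl}(A,A')\le\mathrm{KL}(P\|P')$ [12]. In particular,
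$$A\ln(1/A')\le\mathrm{KL}(P\|P')+\ln2,\qquad|A-A'|\le\sqrt{\mathrm{KL}(P\|P')/2}. \tag{4}$$

We apply (4) to normalized sums of decisions. In each summand, we first integrate out the current context, which is independent of the earlier history. This preserves the mean and gives a $[0,1]$-valued function of the history. The function is the same for two environments with the same context law and delay functions.

### Choice of parameters

Take $\epsilon=\epsilon_*$ and put $y=T\epsilon^d\le\Phi(\epsilon)$. Order the sites so that $v_1\ge v_2\ge\cdots$. The odd-numbered sites are reserves, and their capacity is at least $V/2\ge B$. The even-numbered sites are test sites.

Let $g$ be increasing and concave with $g(0)=0$. Then $\sum_{n\ge2}g(v_n)\ge g(v_1)(V-v_1)/v_1\ge g(v_1)$, so
$$\sum_{n\text{ even}}g(v_n)\ge\frac12\sum_{n\ge2}g(v_n)\ge\frac14\sum_ng(v_n). \tag{5}$$

Let $\rho_0=2^{-8}$. For each test site, we choose $\rho_n\in(0,\rho_0]$ and an integer $m_n\in[1,T]$ such that:

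- (i) $m_n\le2\epsilon^{-d}\ln(1/\rho_n)$;
- (ii) $m_n=T$ or $\rho_nv_n\epsilon\le1$;
- (iii) $\Lambda:=\sum_{n\text{ test}}v_n\rho_nm_n/T\ge\rho_0B/16$.

*Case 1: $y\le2\ln(V/B)$.* Take $m_n=T$ and $\rho_n=\rho_0B/V$. Conditions (i) and (ii) are immediate, and (iii) follows from (5).

*Case 2: $y>2\ln(V/B)$.* Put $z_n=\ln(1+v_n\epsilon)$. Here $y>1$ and $\sum_nz_n\ge B\epsilon y/2$. Take
$$\rho_n=\rho_0e^{-\min\{y,z_n\}},\qquad m_n=\min\{T,\lceil(1+z_n)\epsilon^{-d}\rceil\}.$$
If $z_n\ge y$, then $m_n=T=y\epsilon^{-d}$, so (i) and (ii) hold. Since $ze^{-z}$ decreases for $z\ge1$,
$$v_n\rho_nm_n\epsilon^{d+1}/\rho_0=(e^{z_n}-1)ye^{-y}\ge(1-e^{-z_n})z_n\ge z_n/2 .$$
If $z_n<y$, then $\rho_nv_n\epsilon\le1$ and $\frac12(1+z_n)\le m_n\epsilon^d\le2(1+z_n)$. Again (i) and (ii) hold, and
$$v_n\rho_nm_n\epsilon^{d+1}/\rho_0\ge\tfrac12(1-e^{-z_n})(1+z_n)\ge z_n/2 .$$
Summing and applying (5) gives (iii).

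Each term of $\Lambda$ is at most $\rho_0B$. We can therefore discard test sites until $\Lambda\le B$, while keeping (iii). Discarded sites have $a_n^t=0$ and zero demand.

### The random environment

Contexts are independent and uniform, all $c_n^t$ are $0$, and reserves have $a_n^t=1$. For each test site independently, choose a window $W_n$ uniformly from $\lfloor T/m_n\rfloor$ disjoint intervals of $m_n$ consecutive slots. Independently for each pair $(n,p)$, draw
$$(\theta_{n,p},\zeta_{n,p})=\begin{cases}(-1,1)&\text{with probability }1/2,\\(+1,1)&\text{with probability }\rho_n/2,\\(+1,0)&\text{with probability }(1-\rho_n)/2 .\end{cases}$$
For $x_n^t\in p$, set $a_n^t=\zeta_{n,p}\mathbf 1\{t\in W_n\}$.

Charge $1/2$ for each rented block. Every feasible decision then satisfies
$$U^t(f)\le\frac B2+\sum_{n\text{ test}}f_n\Big[a_n^t\theta_{n,p}\delta\psi(x_n^t)-\frac{1-a_n^t}2\Big], \tag{6}$$
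where $p$ is the hypercube containing $x_n^t$. We call the summand the *gain* of the pair $(n,p)$. Define
$$\Gamma_{n,p}=\tfrac12\rho_nv_nm_n\delta\bar\psi h^{-D},\qquad\Gamma=\sum_{n,p}\Gamma_{n,p}=\tfrac12\delta\bar\psi T\Lambda .$$

### The Oracle gains at least $\Gamma/2$

Fix a slot. Let $I_n$ indicate that test site $n$ has $a_n^t=1$ and a positive sign in its current hypercube. Put $Z=\sum_nv_nI_n$. Since $\Pr(t\in W_n)\le2m_n/T$, we have $\mathbb EZ\le\Lambda\le B$.

The Oracle can rent a uniformly random set of $\min\{B,Z\}$ of these $Z$ blocks, and fill the budget with reserves. This attains equality in (6). When $I_n=1$, each block of site $n$ is chosen with probability at least $B/(B+Z-v_nI_n)$. This quantity is independent of $(I_n,x_n^t)$, and its mean is at least $1/2$ by Jensen's inequality. Summing over sites and slots, the Oracle's expected utility is at least $BT/2+\Gamma/2$.

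### Every policy gains at most $\Gamma/4$

Fix $(n,p)$, and condition on all windows and on the labels of all other pairs. Drop the subscript $n$ from $v,m,\rho,W$. Let $P_+$ and $P_-$ be the laws of the history through the end of $W$ under the labels $(+1,1)$ and $(-1,1)$. These two environments have the same delay functions. Put
$$A_\pm=\frac{h^D}{vm\bar\psi}\,\mathbb E_\pm\sum_{t\in W}\mathbf 1\{x_n^t\in p\}\psi(x_n^t)f_n^t\in[0,1].$$

Let $Y$ count the rentals in $(n,p)$ before $W$. Each has gain at most $-1/2$. The labels $(+1,1)$ and $(+1,0)$ give the same law to the history before $W$, and together they have probability $1/2$. Gains are nonpositive whenever $a_n^t=0$. The expected total gain of the pair is therefore at most
$$\Gamma_{n,p}\,(A_+-A_-/\rho)-\tfrac14\mathbb E_+Y. \tag{7}$$

If $A_-\ge\rho$ or $\mathbb E_+Y\ge4\Gamma_{n,p}$, then (7) is nonpositive. Suppose neither holds. If $m=T$, then $Y=0$. Otherwise (ii) gives
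$$\mathbb E_+Y<4\Gamma_{n,p}\le2\gamma(\rho v\epsilon)mh^{-D}\le mh^{-D}.$$
The window contains $mh^{-D}$ visits to $p$ in expectation. By (i) and $h^{-D}\le\epsilon^{D/\alpha}$,
$$\mathrm{KL}(P_+\|P_-)\le32\delta^2mh^{-D}\le64\gamma^2\ln(1/\rho)\le\tfrac19\ln(1/\rho).$$
Now (4), $A_-<\rho$ and $\rho\le2^{-8}$ imply $A_+\le\frac19+\frac18<\frac14$. Thus (7) is at most $\Gamma_{n,p}/4$ in every case.

Summing over the pairs, the average regret is at least $\Gamma/4$. By (iii), $\Gamma\gtrsim BT\epsilon_*$. ∎

## Appendix C: Proof of Theorem 2

Let $\epsilon$ be the minimum in the statement, so that
$$BT\epsilon^{d+1}\le N\min\{1,v\epsilon\}. \tag{8}$$
Use $k$ reserves and $N-k$ test sites. Signs are independent, and each is positive with probability $\rho=k/(32(N-k))$. Then $\rho\le1/32$ and $\rho v\le B/(16N)$.

Charge $(v-1)/(2v)$ per block. A policy's utility is at most the charge on $B$ blocks plus its gains net of charges. For $f\ge1$, the gain at a test site is
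$$(f-1)\theta\delta\psi-\frac{v-f}{2v}. \tag{9}$$
For a reserve, the same formula holds with $\theta=0$. Let $\Gamma_0=\rho(v-1)\delta\bar\psi Th^{-D}$ and $\Gamma=(N-k)h^D\Gamma_0$. Then $\Gamma\gtrsim BT\epsilon$.

If $Z$ test sites currently have positive signs, the Oracle can fully rent $\min\{k,Z\}$ of them at random. It fills the budget with full reserve contracts. Since $\mathbb EZ\le k$, the Jensen argument of Appendix B shows that it gains at least $\Gamma/2$.

Now fix a pair $(n,p)$ and condition on the other signs. Let $P_\pm$ be the laws of the history under its two signs. Let $C_-$ be minus its expected total gain under $P_-$, and put
$$A_\pm=\frac{h^D}{(v-1)T\bar\psi}\,\mathbb E_\pm\sum_t\mathbf 1\{x_n^t\in p\}\psi(x_n^t)(f_n^t-1)^+ .$$
The expected gain of the pair is at most $\Gamma_0A_+-(1-\rho)C_-$. This is nonpositive if $C_-\ge2\Gamma_0$, so suppose $C_-<2\Gamma_0$. Since $C_-\ge\Gamma_0A_-/\rho$, we get $A_-\le2\rho\le1/16$.

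Expression (9) is affine in $f$. Checking $f=1$ and $f=v$ shows that, under a negative sign, every rental loses at least $\frac\gamma2\psi\min\{1,v\epsilon\}$. Using $\psi^2\le\psi$ and (8),
$$\mathrm{KL}(P_-\|P_+)\le\frac{32\gamma\epsilon^2C_-}{\min\{1,v\epsilon\}}\le\frac{4\gamma^2BT\epsilon^{d+1}}{N\min\{1,v\epsilon\}}\le4\gamma^2 .$$
By (4), $A_+\le\frac1{16}+\sqrt2\gamma<\frac14$. The policy gains at most $\Gamma/4$, so its average regret is at least $\Gamma/4$. ∎

## Appendix D: Proof of Theorem 3

We reduce from equal-cardinality Partition, which is NP-complete [14, problem SP12]. The input consists of $2k$ positive integers $w_j$ with total $2\Sigma$. The question is whether some $k$ of them sum to $\Sigma$. We may assume that $k$ is large.

Fix an integer $r\ge2$ with $1/r<\frac1{d(d+1)}-\sigma$. Put
$$T=k^r,\qquad Q=T(T+1),\qquad B=Q(2k+1)\Sigma .$$
Create $2k$ *rigid* sites with menus $\{0,Q(w_j+2\Sigma)\}$, and $T+1$ *flexible* sites with menus $\{0,\dots,B\}$. The construction takes polynomial time, and $T\le N\le3T$.

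The rigid capacities lie in $[B/(k+1),B]$ and sum to $2B$, so $V/B=T+3\le N$. Any $j$ rigid sites have total capacity between $2jQ\Sigma$ and $2(j+1)Q\Sigma$. Hence some set of rigid sites costs exactly $B$ if and only if the Partition instance has a solution.

**No solution.** Every affordable set of rigid sites leaves at least $Q\ge T+1$ blocks for the flexible sites. Run Algorithm 1 with $\epsilon=(\ln N/T)^{1/d}$, quota $T$ at flexible sites, and quota $0$ at rigid sites. The decision $f^{\circ,t}$ of Appendix A can be formed by changing only flexible blocks, so Lemma 1 applies. It gives
$$R^*\lesssim BT\epsilon+Q+2B\epsilon^{1-d}\lesssim BT(\ln N/T)^{1/d}. \tag{10}$$

**A solution exists.** Let $\epsilon=((k+2)T)^{-1/(d+1)}$, so $T\epsilon\ge1$. One flexible site is a reserve, and the other $T$ are test sites. Test sites have independent fair signs on the left half of the context space, where the first coordinate is below $1/2$. On the right half their demand probability is $1/2$. Assumption 1 holds as before, because $h$ is even. Each rigid site has demand equal to its capacity, and all $c_n^t$ are $0$.

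In each slot independently, draw a uniform test site $J$ and toss a fair coin to choose between two slot types.

- In a *decision slot*, $x_J^t$ is uniform on the left half, and the other test contexts are uniform on the right half. Only $J$ and the reserve have $a_n^t=1$.
- In a *blocked slot*, the two halves are exchanged. Only the $k$ rigid sites of a fixed solution have $a_n^t=1$.

All other $a_n^t$ are $0$, and the remaining contexts are uniform. Every context has a uniform marginal, so Assumption 2 holds. Since $T\ge3$, the contexts determine $J$ and the slot type. The delay parameters are thus functions of $x^t$.

Let $Y$ count the blocked slots in which some flexible site is rented. In each of them the policy must omit a solution site, and so loses at least $B/(k+1)$. If $\mathbb EY\ge(k+1)T\epsilon$, the average regret is at least $BT\epsilon$.

Otherwise, the expected number of observations of test sites in the left half is at most $T+T\,\mathbb EY\le(k+2)T^2\epsilon$. There are $Th^D/2$ signed pairs, so the average number of observations per pair is at most $2\epsilon^{-2}$.

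In a decision slot, the policy's utility is at most $B/2+\theta\delta\psi(x_J^t)f_J^t$. Above this baseline $B/2$, the Oracle gains $BT\delta\bar\psi/4$ in expectation over the horizon, equally divided among the pairs.

Fix a pair and condition on the other signs. Let $o$ be its expected number of observations, averaged over its two signs. One of the two KL divergences is at most $16\delta^2o$. The policy's gain from the pair is the Oracle's gain times $A_+-A_-$, where $A_\pm\in[0,1]$ is its normalized $\psi$-weighted rental in that pair's decision slots. By (4), $A_+-A_-\le\sqrt{8\delta^2o}$.

Averaging over pairs and signs, Jensen's inequality bounds the policy's share of the Oracle's gain by $4\gamma\le1/6$. Regret in blocked slots is nonnegative. In both cases, therefore,
$$R^*\gtrsim BT\,(kT)^{-1/(d+1)}. \tag{11}$$

The ratio of the bound in (11) to the bound in (10) is at least a constant times $T^{1/(d(d+1))}/(k\ln N)$. By the choice of $r$, this exceeds $N^\sigma$ by a factor polynomial in $k$. An estimate $\hat R$ as in the theorem would therefore decide the Partition instance. ∎
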